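# Localization and Ergodicity Transitions in the Strong Correlation Limit of Temporally Correlated Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider symmetric $N\times N$ matrices whose upper-triangular rows are independent stationary Gaussian sequences. The row correlation is AR(1), $\rho^t$ with $0\le\rho\le1$, or a power law $(1+t)^{-\gamma}$, or any mixture of such AR(1) kernels. At $\rho=1$ and at $\gamma=0$ the ensemble degenerates to a random Volterra matrix. We prove that two bulk transitions occur on the way to this limit. Both are controlled by one parameter $\varepsilon$, which equals $(1-\rho)/(1+\rho)$ for AR(1) and is of order $\gamma$ for a power law with small $\gamma$. The eigenvector with a uniformly chosen index occupies a number of sites of exact order $\min\{N,1+N^2\varepsilon\}$. The gap ratios at that index are asymptotically Poisson if $N^2\varepsilon\to0$ and GOE if $N^2\varepsilon\to\infty$. Temporal correlation alone therefore produces the localized, non-ergodic extended and ergodic phases of the Rosenzweig–Porter model.

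## I. Introduction

Large random matrices have two familiar kinds of local spectral behavior. Mean-field ensembles have delocalized eigenvectors and the level repulsion of the Gaussian orthogonal ensemble (GOE). Disordered chains have localized eigenvectors and Poisson statistics. The Rosenzweig–Porter (RP) model [3], a random diagonal matrix plus weak GOE noise, passes from one to the other through a third phase, in which eigenvectors spread over a diverging but vanishing fraction of the sites [4].

Hisakado and Kaneko [1] introduced Wigner-type matrices with independent, temporally correlated rows. They observed that the AR(1) ensemble at $\rho=1$ and the power-law ensemble at $\gamma=0$ both reduce to the Volterra matrix $M_{ij}=\xi_{\min(i,j)}$, with i.i.d. Gaussian $\xi_i$. Their discussion of this limit, like Hisakado's [2], concerns the extreme eigenvalues, since the bulk shrinks to a point in the Wigner normalization. At fixed $\gamma$, their simulations of the spectral edge show no localization.

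We ask what happens inside the collapsed bulk. Does strong temporal correlation localize the eigenvectors, and how strong must it be? Put $1-\rho=N^{-\alpha}$ or $\gamma=N^{-\alpha}$. We prove that the eigenvector with a uniformly chosen index occupies of order $N$ sites for $0\le\alpha\le1$, of order $N^{2-\alpha}$ sites for $1<\alpha<2$, and of order one site for $\alpha\ge2$. The gap ratios at that index change from GOE to Poisson at $\alpha=2$. The thresholds are obtained without logarithmic losses. At all parameter values, all entries of the matrix have the same distribution.

The closest rigorous results concern the RP model. For regular initial data, Landon and Yau [5] proved GOE statistics, and von Soosten and Warzel [6] and Benigni [7] established the non-ergodic phase. The Poisson phase is also treated in [6]. Cipolloni, Erdős and Henheik [8] recently obtained eigenvector bounds for an arbitrary matrix plus Wigner noise. These works use noise with independent entries and allow losses of a small power of $N$. The bulk universality theorem for correlated noise [9] assumes flatness, whose constants degenerate as $\rho\to1$.

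Our perturbation of $M$ is far from flat. For AR(1) at $\alpha=2$, its entries are about $\sqrt N$ times the level spacing of $M$. We make it flat from above by conjugating with the inverse of the Volterra operator. We then estimate it at an independent random energy, and transfer the estimate to the eigenvalues of $M$ by averaging over one variable $\xi_j$. This follows the spirit of Simon and Wolff [10] and of Aizenman and Molchanov [11]. Since $\xi_j$ enters through an indefinite rank-two matrix, their monotone averaging has to be replaced by an exact formula special to $M$.

Section II states the theorem and prepares the resolvent estimates. Section III treats the Volterra limit, and Section IV the approach to it. Section V summarizes the regimes. Appendix A proves an auxiliary criterion for GOE statistics.

## II. The Row-Independent Ensemble and Its Three Phases

### A. The ensemble

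**Definition 1 (Row-independent mixture ensemble).** Let $\nu=\nu_N$ be a probability measure on $[0,1]$, and put
$$
d_t=\int\rho^t\,\nu(d\rho),\qquad \varepsilon=\int\frac{1-\rho}{1+\rho}\,\nu(d\rho),\qquad \mathcal N=\min\{N,\,1+N^2\varepsilon\}.
$$
The symmetric matrix $X$ has independent centered Gaussian rows $(X_{ij})_{i\le j\le N}$, with $\operatorname{Cov}(X_{ij},X_{il})=d_{|j-l|}$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $u_1,\dots,u_N$.

The matrix of [1] is a constant multiple of $X$, which does not affect eigenvectors or gap ratios. The AR(1) ensemble is $\nu=\delta_\rho$. The power law $d_t=(1+t)^{-\gamma}$ arises when $-\log\rho$ has the Gamma$(\gamma,1)$ distribution [1]. In that case
$$
\varepsilon=\frac1{\Gamma(\gamma)}\int_0^\infty\tanh(x/2)\,x^{\gamma-1}e^{-x}\,dx\asymp\gamma\qquad(0<\gamma\le1).
$$

We write $Y=O_P(y)$ if $Y/y$ is tight, $Y=o_P(y)$ if $Y/y\to0$ in probability, and $Y\asymp_P y$ if both $Y/y$ and $y/Y$ are tight. "W.h.p." means with probability tending to one. A uniform index lies within a bounded distance of $1$ or $N$ with probability $O(1/N)$, and we ignore this event.

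### B. Main result

For fixed $m\ge1$, the *gap ratios at $k$* are
$$
\left(\frac{\lambda_{k+l+1}-\lambda_{k+l}}{\lambda_{k+1}-\lambda_k}\right)_{l=1}^m .
$$
We call them *Poisson* if, for every $m$, they converge in law to $(E_l/E_0)_{l=1}^m$ with i.i.d. exponential $E_l$. We call them *GOE* if they have the same limit laws as for the GOE.

**Theorem 1 (Phase structure).** Let $\nu_N$ be any sequence, and let $k$ be uniform in $\{1,\dots,N\}$ and independent of $X$.

1. Given $X$ and $k$, choose a site $j$ with probability $u_k(j)^2$. Then $u_k(j)^2\asymp_P1/\mathcal N$. Consequently, for fixed $\theta\in(0,1)$, the least number of sites that carry a fraction $\theta$ of $\|u_k\|^2$ is $\asymp_P\mathcal N$.
2. If $N^2\varepsilon\to0$, the gap ratios at $k$ are Poisson.
3. If $N^2\varepsilon\to\infty$, the gap ratios at $k$ are GOE.

### C. Two decompositions

Let $L_{il}=\mathbf 1[l\le i]$ be the discrete Volterra operator. Its inverse $\nabla$ is the difference operator, with $\|\nabla\|\le2$. Put $\Delta=\nabla\nabla^T$. Let $\xi_i=X_{ii}$, $\xi_0=0$ and $M_{ij}=\xi_{\min(i,j)}$. Let $D$ be diagonal with entries $D_i=\xi_i-\xi_{i-1}$. Let $V$ be strictly upper triangular with $V_{ij}=X_{ij}-X_{i,j-1}$. Summing increments gives
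$$
M=LDL^T,\qquad X=M+VL^T+LV^T=L(D+W)L^T,\qquad W=\nabla V+V^T\nabla^T. \tag{1}
$$
The first identity is from [1]. Throughout, $Z$ is a GOE matrix with off-diagonal variance $1$ and diagonal variance $2$.

**Lemma 2.**

(a) We can write $X=A+\sqrt{\varepsilon/2}\,Z$, with $A$ independent of $Z$.

(b) The covariance matrix of the entries of $V$ is at most $4\varepsilon I$, also conditionally on $\xi$. Moreover $\|V\|=O_P(\sqrt{N\varepsilon})$ and $\|\mathbb E[V\mid\xi]\|=O_P(N\varepsilon)$.

(c) If $N\varepsilon\le1/4$, then given $V$ the $\xi_i$ are independent Gaussians of variance at least $1/2$.

(d) For uniform $k$, $\lambda_k=O_P(1+\sqrt{N\varepsilon})$.

*Proof.* For $\rho<1$, the spectral density $f_\rho=(1-\rho^2)/|1-\rho e^{\mathrm i\theta}|^2$ satisfies
$$
f_\rho\ge\frac{1-\rho}{1+\rho},\qquad |1-e^{\mathrm i\theta}|^2f_\rho\le4\,\frac{1-\rho}{1+\rho}.
$$
Integrate over $\nu$. The row covariance is at least $\varepsilon I$, which gives (a), and the covariance of the increments is at most $4\varepsilon I$. Gaussian conditioning only decreases a covariance. The bound on $\|V\|$ follows by the usual net argument. Also $\mathbb E[V_{ij}\mid\xi]=(d_{j-i}-d_{j-i-1})\xi_i$ and $|d_t-d_{t-1}|\le2\varepsilon$, so the Hilbert–Schmidt norm gives the last bound in (b).

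The sequence $(d_t-d_N)_+$ is convex and eventually zero, hence positive definite by Pólya's criterion. Each row therefore contains an independent additive constant of variance $d_N\ge1-2N\varepsilon$. This constant does not affect $V$, which proves (c).

For (d), write $X=T+T^T-\operatorname{diag}\xi$ with $T=(\operatorname{diag}\xi+V)L^T$. The $n$th largest singular value of $L$ is $\big(2\sin\frac{(2n-1)\pi}{4N+2}\big)^{-1}\le2N/n$. That of $\operatorname{diag}\xi+V$ is at most $n^{-1/2}\|\operatorname{diag}\xi+V\|_{HS}$, and $\mathbb E\|\operatorname{diag}\xi+V\|_{HS}^2\le N+2N^2\varepsilon$. Take $n=\lceil\delta N\rceil$ with $\delta>0$ fixed. By Weyl's inequalities, all but $5n$ eigenvalues of $X$ are $O_P(1+\sqrt{N\varepsilon})$. ∎

We also use an elementary fact. If $c_1\le\dots\le c_N$ are random, $k$ is an independent uniform index and $m$ is fixed, then
$$
c_k=O_P(y)\quad\Longrightarrow\quad c_{k+m}-c_k=O_P(y/N), \tag{2}
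$$
and likewise with $o_P$. To see this, truncate the sequence at $\pm Ty$. The truncated increment has mean at most $2mTy/N$.

### D. Removing the Volterra operator

Define
$$
\mathcal G(z)=(D+W-z\Delta)^{-1}=L^T(X-z)^{-1}L .
$$
Since $\Delta$ has eigenvalues of order $N^{-2}$, a useful bound is not automatic even at $z=\mathrm i$. It comes from the disorder in $D$.

**Lemma 3 (Trace norm).** If $N\varepsilon\to0$, then $\|\mathcal G(\mathrm i)\|_1=O_P(N)$.

*Proof.* *Step 1.* Put $B=D+\nabla V$ and $Q=\Delta+B^TB$. W.h.p. $\|V\|\le1$. Suppose $(D+W-\mathrm i\Delta)s=x$. The imaginary part of $\langle s,x\rangle$ gives $\|\nabla^Ts\|^2\le\|s\|\|x\|$, and the equation gives $\|Bs\|\le\|x\|+3\|\nabla^Ts\|$. Hence
$$
\langle s,Qs\rangle\le19\|s\|\|x\|+2\|x\|^2 .
$$
By min–max, if the $n$th smallest singular value of $\mathcal G(\mathrm i)^{-1}$ is $\varsigma\le1$, then the $n$th smallest eigenvalue of $Q$ is at most $21\varsigma$. Thus $\|\mathcal G(\mathrm i)\|_1\le N+21\operatorname{Tr}Q^{-1}$.

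*Step 2.* The $i$th row of $B$ is $B_i=D_ie_i+v_i$, where $v_i$ is centered Gaussian with covariance at most $8\varepsilon I$. The pairs $(D_i,v_i)$ with even $i$ are independent. For a set $I$ of even indices, put
$$
R_I=\Big(\Delta+\sum_{i\in I}B_iB_i^T\Big)^{-1},\qquad |x|_I^2=x^TR_Ix .
$$
Then $|B_i|_I\le1$ for $i\in I$. Since $R_I\le L^TL$, also $|e_i-e_j|_I^2\le|i-j|$.

Let $F$ consist of the five elements of $I$ nearest to $j$. The triangle inequality, applied with the $i\in F$ that maximizes $|D_i|$, gives
$$
(R_I)_{jj}\le2\max_{i\in F}|i-j|+\frac{4\big(1+\sum_{i\in F}|v_i|^2_{I\setminus F}\big)}{\max_{i\in F}D_i^2}.
$$
The matrix $R_{I\setminus F}$ is independent of $(D_i,v_i)_{i\in F}$, and $\mathbb E(\max_F|D_i|)^{-4}\le C$. By conditional Cauchy–Schwarz, the last fraction has mean at most $C+C\varepsilon\,\mathbb E\operatorname{Tr}R_{I\setminus F}$.

*Step 3.* Let $c_n$ be the largest value of $\mathbb E\operatorname{Tr}R_I$ when $I$ omits at most $n$ even indices. For $n\le\sqrt N$, the distances $\max_F|i-j|$ sum over $j$ to $O(N+n^2)=O(N)$. Therefore
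$$
c_n\le CN+CN\varepsilon\,c_{n+5}\le CN+\tfrac12c_{n+5}
$$
for large $N$. Iterating, and using $c_n\le\operatorname{Tr}L^TL\le N^2$, we obtain $\mathbb E\operatorname{Tr}Q^{-1}\le c_0=O(N)$. ∎

In particular, if $N\varepsilon\to0$ and $j$ is uniform and independent of $X$, then
$$
\|(X-\mathrm i)^{-1}Le_j\|^2=\operatorname{Im}\mathcal G_{jj}(\mathrm i)=O_P(1). \tag{3}
$$

To approach the real axis we use Kolmogorov's inequality. If $F$ is rational with $\operatorname{Im}F\ge0$ on $\mathbb C^+$, then
$$
\int\frac{|F(\lambda+\mathrm i\eta)|^q}{1+\lambda^2}\,d\lambda\le C_q|F(\mathrm i)|^q\qquad(0<q<1,\ 0\le\eta\le\tfrac12). \tag{4}
$$
This is the Poisson formula for the harmonic function $\operatorname{Re}(-\mathrm iF)^q\ge\cos(q\pi/2)|F|^q$.

**Lemma 4 (An independent energy).** Let $N\varepsilon\to0$ and $0\le\eta\le1/2$. Let $j$ be uniform and $\lambda$ standard Cauchy, independent of each other and of $X$. For any real symmetric matrix $U$ determined by $X$,
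$$
\sum_{i,l}e^{-\sqrt{|i-j|}-\sqrt{|l-j|}}\,\big|(U\mathcal G(\lambda+\mathrm i\eta)U)_{il}\big|=O_P(1)\,\|U\|^2 .
$$

*Proof.* Put $F=U\mathcal GU$. Applying (4) to the quadratic forms of $F$ on $e_i\pm e_l$ gives
$$
\mathbb E_\lambda|F_{il}(\lambda+\mathrm i\eta)|^{1/2}\le C\big(|F_{ii}(\mathrm i)|+|F_{il}(\mathrm i)|+|F_{ll}(\mathrm i)|\big)^{1/2}.
$$
The absolute sum along any diagonal of a matrix is at most its trace norm. Average over $j$, keeping $i-j$ and $l-j$ fixed. By concavity and subadditivity of the square root, the square root of the sum in the lemma has conditional mean at most $C\|U\|(\|\mathcal G(\mathrm i)\|_1/N)^{1/2}$ given $X$. Lemma 3 completes the proof. ∎

The choice $\nu=\delta_1$ gives $X=M$, so all of these estimates hold for $M$ as well.

## III. The Volterra Limit

In this section $N\varepsilon\to0$. Let $(\mu_a,\phi_a)$ be the ordered eigenvalues and orthonormal eigenvectors of $M$.

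### A. Spectral averaging

Choose $a$ uniformly, choose $j$ with probability $\phi_a(j)^2$, and put $\lambda=\mu_a$. Then $j$ is uniform and independent of $X$. Obtain $\xi'$ from $\xi$ by resampling $\xi_j$ from its conditional law given $V$. Primes denote matrices built from $(\xi',V)$.

We compare this experiment with a reference law $\mathbb P^*$. Under $\mathbb P^*$ the triple $(\xi',V,j)$ keeps its distribution, but $\lambda$ is an independent standard Cauchy variable.

**Lemma 5 (Transfer).** If events determined by $(\xi',V,j,\lambda)$ have $\mathbb P^*$-probability tending to zero, then their probability also tends to zero when $\lambda=\mu_a$. In particular, $O_P$ bounds for functions of $(\xi',V,j,\lambda)$ transfer from $\mathbb P^*$.

*Proof.* Let $M_<$ and $M_>$ be the principal submatrices of $M$ on the indices below and above $j$. For $z\in\mathbb C^+$, put
$$
r_-=\xi_<^T(M_<-z)^{-1}\xi_<,\qquad r_+=\frac1{\mathbf 1^T(M_>-z)^{-1}\mathbf 1},\qquad w=r_--r_+ .
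$$
These do not depend on $\xi_j$, and $\operatorname{Im}w>0$. For any vector $u$, write
$$
p_l=\sum_{i<l}\xi_iu_i,\qquad s_l=\sum_{i\ge l}u_i,\qquad\text{so that}\qquad(Mu)_l=p_l+\xi_ls_l. \tag{5}
$$
Suppose $(M-z)u=e_j$. The rows with index below and above $j$ give $p_j=-r_-s_j$ and $p_{j+1}=-r_+s_{j+1}$. Hence $ws_j=(\xi_j-r_+)u_j$. Row $j$ reads $(\xi_j-r_-)s_j-zu_j=1$, so
$$
(M-z)^{-1}_{jj}=\frac{w}{(\xi_j-r_-)(\xi_j-r_+)-zw}. \tag{6}
$$
As a polynomial in $\xi_j$, the denominator has discriminant $w(w+4z)$. Its roots are not real, because the left side is bounded by $1/\operatorname{Im}z$.

Let $\mathbb E_j$ denote the average over $\xi_j$, given $V$ and the other $\xi_i$. The Cauchy transform of a Gaussian of variance at least $1/2$ is uniformly bounded off the real axis. Partial fractions and Lemma 2(c) give
$$
|\mathbb E_j(M-z)^{-1}_{jj}|\le C\left|\frac w{w+4z}\right|^{1/2}\le C+\frac{C|z|^{1/2}}{|w+4z|^{1/2}} .
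$$
The function $-1/(w+4z)$ has positive imaginary part, and its modulus at $z=\mathrm i$ is at most $1/4$. Apply (4) with $q=3/4$ and let $\operatorname{Im}z\downarrow0$. It follows that the measure $\mathbb E_j\sum_a\phi_a(j)^2\delta_{\mu_a}$ has a density whose $L^{3/2}(-R,R)$ norm is at most a deterministic constant $C_R$.

This measure is the conditional law of $\mu_a$ given $(\xi',V,j)$. By Hölder's inequality, every event $\mathcal E$ as in the statement satisfies
$$
\mathbb P(\mathcal E,\ |\mu_a|<R)\le C_R\,\mathbb P^*(\mathcal E)^{1/3}+O(1/N).
$$
Finally, $\mu_a$ is tight by Lemma 2(d). ∎

### B. Localization

Put $g_i=(D'-\lambda\Delta)^{-1}e_i$.

**Lemma 6.** For $i\in\{j,j+1\}$, we have $\max_l e^{\sqrt{|l-j|}}|g_i(l)|=O_P(1)$, both under $\mathbb P^*$ and for $\lambda=\mu_a$.

*Proof.* By Lemma 5 we may work under $\mathbb P^*$. It then suffices to treat $i=j$, and we drop the primes. We have $g_j=L^Tu$, where $(M-\lambda)u=Le_j$. With the notation (5), set $Y_l=(p_l,s_l)^T$ for $l\le j$ and $\tilde Y_l=(p_l-1,s_l)^T$ for $l\ge j$. Both sequences obey the recursion
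$$
Y_{l+1}=T_lY_l,\qquad T_l=I+\lambda^{-1}\begin{pmatrix}\xi_l\\-1\end{pmatrix}\begin{pmatrix}1&\xi_l\end{pmatrix},
$$
and the boundary conditions are $p_1=0$ and $s_{N+1}=0$. Lemma 4 for $M$, with $U=I$ and $\eta=0$, gives $s_j,s_{j+1}=O_P(1)$. Since $p_j-1=\lambda(s_j-s_{j+1})-\xi_js_j$, both $Y_j$ and $\tilde Y_j$ are $O_P(1)$.

Fix $\lambda\ne0$. We use Furstenberg's theorem in the following form [12]. Suppose that i.i.d. matrices in $SL_2(\mathbb R)$ satisfy $\mathbb E\log\|T_1\|<\infty$, and that their support generates a noncompact group with no finite invariant set of lines. Then $n^{-1}\mathbb E\log\|T_n\cdots T_1x\|$ has a positive limit, uniformly in unit vectors $x$. The hypotheses hold here, because $T_l$ is parabolic and its only periodic line varies with $\xi_l$.

As in [13], choose $n_0$ with $\mathbb E\log\|T_{n_0}\cdots T_1x\|\ge1$ for all unit $x$. The matrices have all moments, so Taylor expansion gives $\mathbb E\|T_{n_0}\cdots T_1x\|^{-q}\le1-q/2$ for some $q\in(0,1)$. By iteration,
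$$
\mathbb E\|T_n\cdots T_1x\|^{-q}\le Ce^{-cn}.
$$
The same holds for the inverses, which correspond to $-\lambda$.

For $l<j$, the direction of $Y_l$ is independent of $T_l,\dots,T_{j-1}$. Hence $\mathbb E(\|Y_l\|/\|Y_j\|)^q\le Ce^{-c(j-l)}$. For $l>j$ we argue backwards with $\tilde Y$. Summing over $l$ proves the claim. The constants depend on $\lambda$, which is harmless because the law of $\lambda$ does not depend on $N$. ∎

**Proposition 7 (Localization and level spacing).** Let $s=L^T\phi_a$.

(a) $\max_le^{\sqrt{|l-j|}}|s_l|=O_P(1)$, and the same holds for $\phi_a=\nabla^Ts$.

(b) For deterministic $\eta>0$, the number of $a'\ne a$ with $|\mu_{a'}-\mu_a|\le\eta$ is $O_P(N\eta)$.

*Proof.* Put $\kappa=\xi_j-\xi_j'=O_P(1)$. Then $D-D'=\kappa(e_je_j^T-e_{j+1}e_{j+1}^T)$ and $(D-\lambda\Delta)s=0$. Therefore
$$
s=-\kappa\,(s_jg_j-s_{j+1}g_{j+1}). \tag{7}
$$
Since $s_j^2\le(1+\mu_a^2)\|(M-\mathrm i)^{-1}Le_j\|^2$, and similarly for $j+1$, Eq. (3) shows that the coefficients in (7) are $O_P(1)$. Now (a) follows from Lemma 6.

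Delete row and column $j$ of $M$. By interlacing, the number in (b) is at most the number of eigenvalues of this minor within $\eta$ of $\lambda$. The minor does not involve $\xi_j$, and the latter number has $\mathbb P^*$-mean at most $N\eta$. Apply Lemma 5. ∎

### C. Poisson statistics

Say that a random list of real numbers has *property P* if, at a uniform index, $N$ times the gap is $\asymp_P1$ and the gap ratios are Poisson.

**Lemma 8 (Matching).** Consider two random lists of at most $N$ numbers. Suppose the pairs at distance at most $\eta=o(1/N)$ carry nonnegative weights, with row and column sums at most one and with total $N-o_P(N)$. If one list has property P, so does the other.

*Proof.* The weight matrix is a convex combination of partial permutation matrices. Hence $N-o_P(N)$ points can be matched within distance $\eta$. Pairing these points again in increasing order does not increase the largest distance. Deleting the unmatched points changes only $o_P(N)$ runs of $m+2$ consecutive points. In the remaining runs, corresponding gaps differ by at most $2\eta$. ∎

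**Proposition 9.** The spectrum of $M$ has property P.

*Proof.* We use independent blocks, following Molchanov and Minami [14]. Let $b=\lfloor N^{1/4}\rfloor$. The $n=\lfloor N/b\rfloor$ consecutive diagonal blocks of $M$ of size $b$ are independent Volterra matrices. Call a normalized eigenpair $(\mu,\psi)$ of a block *good* if
$$
\Big|\sum_i\psi_i\Big|+\Big|\sum_i\xi_i\psi_i\Big|\le N^{-4}
$$
and $\mu$ is at distance at least $b^{-2}$ from the other eigenvalues of the block. In the coordinates of the block, the two sums equal $s_1$ and $\mu s_b$. By Proposition 7 in dimension $b$, a uniformly chosen eigenpair is good w.h.p.

Extend the good vectors by zero. They are orthonormal, and
$$
\|(M-\mu)\psi\|\le(\|\xi\|+\sqrt N)N^{-4}\le N^{-3}\quad\text{w.h.p.}
$$
Lemma 8 applies with $\eta=N^{-2}$ and weights $\langle\psi,\phi_a\rangle^2$. It therefore suffices to prove property P for the list of all good block eigenvalues.

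Let $\mu$ be a uniform eigenvalue of one block, and let $f$ be its density. Multiplying $b$ standard Gaussians by $e^h$ changes their law by at most $C\sqrt b\,|h|$ in total variation. Hence $(\operatorname{sign}\mu,\log|\mu|)$ has a density of variation $O(\sqrt b)$. So $f$ exists, and has variation $O(\sqrt b)$ on each compact set $J\subset\mathbb R\setminus\{0\}$. Let $f_g\le f$ be the part due to good eigenvalues. Since $\|f-f_g\|_1\to0$, for fixed $T$ we obtain
$$
\int_J\int_{-T}^T|f_g(y+x/N)-f(y)|\,dx\,dy\to0. \tag{8}
$$
Lemma 5 in dimension $b$ gives $|\mu|\asymp_P1$ and $f(\mu)=O_P(1)$. Tightness of $\mu$ gives $1/f(\mu)=O_P(1)$. Thus the inner integral in (8) tends to zero in probability at $y=\mu$.

Condition on the chosen block, and rescale the good eigenvalues by $y\mapsto N(y-\mu)$. W.h.p. this block contributes only the origin to $[-T,T]$. The other $n-1$ blocks are i.i.d., and each contributes at most one point. Their total intensity is $(n-1)bN^{-1}f_g(\mu+x/N)$. By Poisson approximation, their union is asymptotically a Poisson process of constant intensity $f(\mu)\asymp_P1$. This proves property P. ∎

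## IV. The Approach to the Volterra Limit

### A. Broadening of the levels

Put $\omega=N\varepsilon+\sqrt\varepsilon+N^{-2}$. The next proposition is the central estimate of the paper.

**Proposition 10 (Level width).** Let $N\varepsilon\to0$, and choose $(a,k)$ with probability $\langle\phi_a,u_k\rangle^2/N$. Then $\lambda_k-\mu_a=O_P(\omega)$.

*Proof.* Let $\eta\le1/2$ be any sequence with $\eta/\omega\to\infty$. It suffices to show that $|\lambda_k-\mu_a|\le\eta$ w.h.p. Use the experiment of Section III.A, and put $z=\lambda+\mathrm i\eta$.

*Step 1 (matrix elements).* For $x,y\in\{g_j,g_{j+1}\}$, we claim that
$$
x^TWy=O_P(\omega),\qquad x^TW\mathcal G'(z)Wy=O_P(\omega). \tag{9}
$$
These quantities are functions of $(\xi',V,j,\lambda)$, so we may work under $\mathbb P^*$. Given $(\xi',j,\lambda)$, the first is Gaussian. By Lemmas 2(b) and 6, its mean is $O_P(N\varepsilon)$ and its variance is $O_P(\varepsilon)$. The second bound follows from Lemma 6 and from Lemma 4 with $U=W$, since $\|W\|^2=O_P(N\varepsilon)$.

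Now return to $\lambda=\mu_a$. By (7), the bounds (9) also hold when $x$ or $y$ is $s=L^T\phi_a$.

*Step 2 (a correction to the eigenvector).* Put $\tau=\mathcal G'(z)Ws$ and $\chi=\nabla^T\tau$. The resolvent identity gives
$$
\eta\|\chi\|^2=\operatorname{Im}\,s^TW\mathcal G'(z)Ws=O_P(\omega),
$$
so $\|\chi\|=o_P(1)$. For $i\in\{j,j+1\}$,
$$
\tau_i=g_i^T(D'-\lambda\Delta)\tau=g_i^TWs-g_i^TW\mathcal G'(z)Ws+\mathrm i\eta\,g_i^T\nabla\chi=o_P(\eta).
$$

*Step 3 (conclusion).* By the definition of $\tau$,
$$
(D+W-z\Delta)(s-\tau)=-\mathrm i\eta\Delta s-\kappa(\tau_je_j-\tau_{j+1}e_{j+1}).
$$
Multiply by $(X-z)^{-1}L$ and use (1). This gives
$$
(X-\mu_a)(X-z)^{-1}\phi_a=\chi-\kappa\,(X-z)^{-1}L(\tau_je_j-\tau_{j+1}e_{j+1}). \tag{10}
$$
Recall that $j$ is uniform and independent of $X$. By (3), for $i\in\{j,j+1\}$,
$$
\|(X-z)^{-1}Le_i\|\le\Big(1+\frac{|z-\mathrm i|}\eta\Big)\|(X-\mathrm i)^{-1}Le_i\|=O_P(1/\eta).
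$$
The right side of (10) therefore has norm $o_P(1)$. The squared norm of the left side is at least $\frac12\sum_{k:|\lambda_k-\mu_a|>\eta}\langle\phi_a,u_k\rangle^2$, which proves the claim. ∎

### B. Level statistics

*Proof of Theorem 1, part 2.* If $N^2\varepsilon\to0$, we can choose $\eta$ with $\omega\ll\eta\ll1/N$. By Proposition 10, the weights $\langle\phi_a,u_k\rangle^2\,\mathbf 1[|\lambda_k-\mu_a|\le\eta]$ have total $N-o_P(N)$. Apply Lemma 8 and Proposition 9. ∎

*Proof of Theorem 1, part 3.* By Lemma 2, $X=A+\sigma Z$ with $\sigma^2=\varepsilon/2$, and $\lambda_k=O_P(1+\sqrt{N\varepsilon})$. If $N^2\varepsilon\to\infty$, this is $o_P(N\sigma)$. Apply Proposition A1. ∎

### C. Size of the eigenvectors

*Proof of Theorem 1, part 1.* Here $(k,j)$ has probability $u_k(j)^2/N$. By passing to subsequences, we may assume that $N\varepsilon$ and $N^2\varepsilon$ converge in $[0,\infty]$. Let $R=R_N$ be integers tending to infinity arbitrarily slowly. It suffices to prove that w.h.p.
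$$
R^{-4}\le\mathcal N\,u_k(j)^2\le R^{13}. \tag{11}
$$

*Step 1 (the lower bound).* If $N\varepsilon$ does not tend to zero, then $\mathcal N\asymp N$, and the bound follows from $\mathbb P(u_k(j)^2<\delta/N)\le\delta$.

Suppose $N\varepsilon\to0$. Partition $\mathbb R$ into cells $I$ of length $R\omega$, with an independent uniform shift. Let $P_I^X$ and $P_I^M$ be the spectral projections on $I$, with ranks $n_I^X$ and $n_I^M$. By Proposition 10, $\lambda_k$ and $\mu_a$ lie in the same cell w.h.p. Consequently
$$
\sum_I|n_I^X-n_I^M|\le\sum_I\|P_I^X-P_I^M\|_{HS}^2=o_P(N). \tag{12}
$$
Since $N\omega=O(\mathcal N)$, Proposition 7(b) shows that the cell containing $\lambda_k$ satisfies $n_I^M\le R^2\mathcal N$ w.h.p. By (12), it also satisfies $n_I^X\le2R^2\mathcal N$ w.h.p.

For each $\phi_a$, take the $R$ sites where $|\phi_a|$ is largest. Let $S_I$ be the union of these sets over $\mu_a\in I$. Proposition 7(a) gives $\sum_I\|\mathbf 1_{S_I^c}P_I^M\|_{HS}^2=o_P(N)$. By (12), the same holds for $P_I^X$. Hence, w.h.p., the cell containing $\lambda_k$ satisfies $j\in S_I$ and $|S_I|\le R^3\mathcal N$. The sites of such a set with $u_k(j)^2<R^{-4}/\mathcal N$ carry total mass at most $1/R$. This proves the lower bound.

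*Step 2 (the upper bound).* The bound is trivial if $N^2\varepsilon$ is bounded, so let $N^2\varepsilon\to\infty$. Write $X=A+\sigma Z$ with $\sigma^2=\varepsilon/2$. We adapt an argument of Erdős, Schlein and Yau [15].

Let $(\lambda^{(j)}_l,v^{(j)}_l)$ be the ordered eigenpairs of the minor of $X$ without row and column $j$. Let $h$ be the deleted column without its diagonal entry. The eigenvalue equation and interlacing give
$$
u_k(j)^2\le\frac{(\lambda_{k+3}-\lambda_k)^2}{\sigma^2\Xi_{jk}},\qquad \Xi_{jk}=\sigma^{-2}\sum_{l=k}^{k+2}\langle h,v^{(j)}_l\rangle^2 . \tag{13}
$$
By Lemma 2(d) and (2), the event $\mathcal E=\{(\lambda_{k+3}-\lambda_k)^2\le R\sigma^2/\mathcal N\}$ holds w.h.p. It remains to show that sampling with weight $u_k(j)^2$ does not favor small values of $\Xi_{jk}$.

Let $\mathcal F_j$ be generated by $A$, the shift of the cells, and all entries of $Z$ except the off-diagonal entries in row and column $j$. For fixed $j$ and $k$, given $\mathcal F_j$, the variable $\Xi_{jk}$ is the squared norm of a Gaussian vector in $\mathbb R^3$ with identity covariance. Hence
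$$
\mathbb E\big[\Xi_{jk}^{-1}\mathbf 1[\Xi_{jk}<\delta]\ \big|\ \mathcal F_j\big]\le C\sqrt\delta . \tag{14}
$$

There are $\mathcal F_j$-measurable index sets $\mathcal K_j$ such that $k\in\mathcal K_j$ w.h.p. and $\sum_j|\mathcal K_j|\le R^4N\mathcal N$. If $N\varepsilon$ does not tend to zero, take all indices. Otherwise, let $l\in\mathcal K_j$ when the cell $I$ containing $\lambda_l^{(j)}$ satisfies $j\in S_I$ and contains at most $R^3\mathcal N$ eigenvalues of the minor. This condition is $\mathcal F_j$-measurable, because $M$ depends only on the diagonal of $X$. The bound on the sizes follows from $\sum_I|S_I|\le RN$. Moreover,
$$
0\le\lambda_k^{(j)}-\lambda_k\le\lambda_{k+1}-\lambda_k=O_P(1/N)=o_P(R\omega).
$$
So $\lambda_k^{(j)}$ and $\lambda_k$ share a cell w.h.p., and Step 1 with interlacing gives $k\in\mathcal K_j$ w.h.p.

Combining (13) and (14), we obtain
$$
\mathbb P(\mathcal E,\ k\in\mathcal K_j,\ \Xi_{jk}<\delta)\le\frac1N\cdot\frac R{\mathcal N}\cdot R^4N\mathcal N\cdot C\sqrt\delta .
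$$
This tends to zero for $\delta=R^{-12}$, and (13) then gives the upper bound in (11).

Finally, for large fixed $T$, the sites with $T^{-1}\le\mathcal Nu_k(j)^2\le T$ carry mass arbitrarily close to one, with probability arbitrarily close to one. This gives the statement on the number of sites. ∎

## V. Concluding Remarks

The strong correlation limit contains a localization transition at $\varepsilon\asymp N^{-2}$ and an ergodicity transition at $\varepsilon\asymp N^{-1}$. Table I gives the resulting regimes.

**Table I.** Regime structure at a uniformly chosen index, for $1-\rho=N^{-\alpha}$ or $\gamma=N^{-\alpha}$.

| | $0\le\alpha\le1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|
| Order of the number of occupied sites | $N$ | $N^{2-\alpha}$ | $1$ | $1$ |
| Gap ratios | GOE | GOE | not determined | Poisson |
| Phase | ergodic | non-ergodic extended | critical | localized |

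Here "ergodic" means only that a positive fraction of the sites is occupied.

It was noted in [1] that the two ensembles approach the Volterra point with different dependence on the lag. Theorem 1 shows that this difference does not affect the location of either transition. The first column also covers every fixed $\gamma>0$. Thus the thresholds $\gamma=1/2$ and $\gamma=1$ of [1] change neither the typical gap ratios nor the order of the typical eigenvector size.

We have not identified the gap statistics when $N^2\varepsilon$ has a finite positive limit. Our results also do not address a prescribed energy, the extreme eigenvalues, or negative $\rho$.

## Appendix A. Gap Ratios in the Presence of a Small GOE Component

The theorem of [5] requires regular initial data and a margin of a power of $N$. For a uniform index neither is needed, and we include a proof.

**Proposition A1.** Let $A$ be real symmetric and independent of $Z$, and let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $A+\sigma Z$, where $\sigma=\sigma_N>0$. If $\lambda_k=o_P(N\sigma)$ for uniform $k$, then the gap ratios at $k$ are GOE.

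The proof combines several known ideas. Conditioned log-gases come from [16], and the coupling of Dyson dynamics from [17]. The ordering argument is modeled on Liggett's [18]. Monotonicity of the gap dynamics appears in [19], and convexity in the gap variables in [20].

### A.1 Conditioned log-gases

Let $Q$ be a law on configurations $x_1<\dots<x_K$ in a bounded open interval $J$, with fixed sum, and with density proportional to
$$
\prod_{i<l}(x_l-x_i)\,e^{-\sum_iU(x_i)},\qquad U(x)=\frac{x^2}4-\sum_{y\in\mathcal Y}\log|x-y| . \tag{A1}
$$
Here $\mathcal Y$ is a finite set outside $J$ that contains both endpoints of $J$. Note that $U$ is convex on $J$. In this appendix $g_i=x_{i+1}-x_i$. For a bounded Lipschitz function $F$, put
$$
\bar F=\frac1K\sum_{i<K-m}F\Big(\log\frac{g_{i+1}}{g_i},\dots,\log\frac{g_{i+m}}{g_i}\Big).
$$

**Lemma A2.** As $K\to\infty$, $\ \sup_Q|\mathbb E_Q\bar F-\mathbb E_{\mathrm{GOE}_K}\bar F|\to0$.

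*Proof.* *Step 1 (consequences of convexity).* In the gap coordinates, minus the log-density has Hessian at least $\operatorname{diag}(g_i^{-2})$. The Brascamp–Lieb inequality $\operatorname{Var}f\le\mathbb E\langle\operatorname{grad}f,\mathrm{Hess}^{-1}\operatorname{grad}f\rangle$ [21] gives, for any index set $I$,
$$
\operatorname{Var}\sum_{i\in I}\log g_i\le|I|. \tag{A2}
$$

Let $\ell=\mathbb E(x_K-x_1)$. Let $z$ be the configuration with constant spacing $\ell/K^3$ and the same sum as $x$. After centering, the proper upper partial sums of $z$ are at most $\ell/(8K)$, and those of $\mathbb Ex$ are at least $\ell/K$. So $\mathbb Ex$ majorizes $z$, and $\sum U(z_i)\le\mathbb E\sum U(x_i)$. The density vanishes on the boundary, so integration by parts along the field $z-x$ gives
$$
\mathbb E\sum_{i<l}\frac{z_l-z_i}{x_l-x_i}=\binom K2+K-1+\mathbb E\sum_i(z_i-x_i)U'(x_i)\le K^2 .
$$
Hence $\mathbb E(\ell/g_i)\le K^5$. By Jensen's inequality,
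$$
\log\ell-5\log K\le\mathbb E\log g_i\le\log\ell . \tag{A3}
$$
Both (A2) and (A3) also hold for the GOE, whose gaps are independent of its trace.

*Step 2 (a coupling).* For $c>0$, let $y$ be $c\sqrt K$ times the spectrum of a $K\times K$ GOE matrix, with gaps $g_i'$. Its potential is $y^2/(4c^2K)$. Run the stationary Langevin dynamics of $x$ and $y$ with the same Brownian motions, projecting that of $x$ onto its hyperplane. The projection does not affect the gap equations. Both densities vanish linearly at the boundary, which therefore has zero capacity and is not reached.

Put $h_i=g_i-g_i'$ and $b_{il}=1/((x_i-x_l)(y_i-y_l))$. The noise cancels, leaving
$$
\dot h_i=\sum_lq_{il}h_l-\big(U'(x_{i+1})-U'(x_i)\big)+\frac{g_i'}{2c^2K},
$$
where
$$
q_{il}=\beta_{i+1,l}-\beta_{il},\qquad \beta_{il}=\begin{cases}\sum_{r>l}b_{ir},&i\le l,\\ -\sum_{r\le l}b_{ir},&i>l.\end{cases}
$$
The coefficient $b_{ir}$ decreases as $i$ moves away from $r$, so $q_{il}\ge0$ for $i\ne l$. Also $\sum_iq_{il}=\beta_{Kl}-\beta_{1l}\le0$. Since $U$ is convex, for almost every time
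$$
\frac d{dt}\sum_i(h_i)_+\le-\mathcal D+\frac{y_K-y_1}{2c^2K},\qquad\mathcal D=\sum_{l:h_l>0}\ \sum_{i:h_i\le0}q_{il}h_l .
$$
Take expectations, average over a long time, and use $\mathbb E(y_K-y_1)\le CcK$. At some deterministic time we obtain a coupling of the two laws with $c\,\mathbb E\mathcal D\le C$.

*Step 3 (comparison on blocks).* Fix $n>m$, and split the gap indices into consecutive blocks $I$ of length $n$, discarding a remainder. Put $\zeta_i=\log(g_i/g_i')$. For each block choose $c=c_I\in e^{\mathbb Z/n}$ such that $|\mathbb E\sum_I\zeta_i|\le1$, and use the coupling for that value of $c$. By (A2),
$$
\mathbb E\Big|\frac1n\sum_I\zeta_i\Big|\le\frac3{\sqrt n}. \tag{A4}
$$
By (A3), only $O(n\log K)$ values $c_I$ occur. Let $\mathcal D_I$ be the part of $\mathcal D$ with $i,l\in I$. Then $\sum_Ic_I\mathbb E\mathcal D_I=O(n\log K)$. So for a uniform block, $c_I\mathcal D_I\to0$ in probability as $K\to\infty$, uniformly in $Q$.

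Suppose $\max_I\zeta=\zeta_l>1/n$ and $\zeta_i\le0$ for some $i\in I$. Put $\Sigma=\sum_Ig_r'$. Within the block, $g_r\le e^{\zeta_l}g_r'$. Keeping only the nearest term in the sum that defines $q_{il}$ gives $q_{il}\ge e^{-\zeta_l}g_i'/\Sigma^3$. Hence
$$
c_I\mathcal D_I\ge(1-e^{-1/n})\,c_I\,\frac{(\min_Ig_r')^2}{\Sigma^3}.
$$
For a uniform block, the right side is bounded away from zero in probability, by the classical bulk limit of the GOE gaps [22]. Therefore, w.h.p., either $\max_I\zeta\le1/n$ or $\min_I\zeta>0$. In both cases $\sum_I|\zeta_i|\le|\sum_I\zeta_i|+2$.

Together with (A4) and the Lipschitz property of $F$, this bounds the upper limit in the lemma by $C_F/\sqrt n$. Let $n\to\infty$. ∎

### A.2 Proof of Proposition A1

Rescale so that $\sigma=1$. Given $A$, the ordered eigenvalues have density proportional to
$$
\prod_{i<l}(\lambda_l-\lambda_i)\,e^{-|\lambda|^2/4+\Phi(\lambda)},\qquad\Phi(\lambda)=\log\int e^{\frac12\operatorname{Tr}(O\operatorname{diag}(\lambda)O^TA)}\,dO,
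$$
where $dO$ is Haar measure on the orthogonal group. The function $\Phi$ is convex and symmetric, so $a_i=\partial_i\Phi(\lambda)$ is nondecreasing in $i$. Moreover,
$$
2a_i=\lambda_i-\mathbb E[u_i^TZu_i\mid\lambda,A].
$$
Since $\mathbb E\|Z\|=O(\sqrt N)$, both $\lambda_k$ and $a_k$ are $o_P(N)$. For fixed $K$, (2) gives
$$
\delta:=K(\lambda_{k+K+1}-\lambda_k)(a_{k+K}-a_{k+1})=o_P(1).
$$

Condition on $k$, on $A$, on the eigenvalues other than $\lambda_{k+1},\dots,\lambda_{k+K}$, and on the sum of these $K$ eigenvalues. Their conditional law $P$ is proportional to $e^{H}Q$, where $Q$ has the form (A1) and $H=\Phi-\inf\Phi\ge0$. The infimum is over the configurations compatible with the conditioning.

For any such configuration $x$, convexity and the fixed sum give
$$
\Phi(x)-\Phi(\lambda)\ge\sum_{i=k+1}^{k+K}(a_i-a_{k+1})(x_i-\lambda_i)\ge-\delta .
$$
Thus $H(\lambda)\le\delta$. Since $dP/dQ\le e^H$,
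$$
\mathbb E\|P-Q\|_{TV}\le\mathbb E(1-e^{-\delta})\to0 .
$$
Let $N\to\infty$, and then let $K\to\infty$ using Lemma A2. ∎
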